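# Limits of Decomposition in the Convexification of Monomial Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** Tawarmalani and Richard convexify one inequality between two monomials by decomposing it into simpler pieces. We ask whether few pieces suffice for systems of such inequalities that the same technique convexifies. We construct a system of $n$ cubic inequalities, over an unbounded domain, whose closed convex hull is second-order cone representable and is described by $n$ exponential cones. Yet every formulation built from linear matrix inequalities and arbitrary convex semialgebraic pieces, the latter of dimension at most a small constant times $n$, has size $2^{\Omega(n)}$.

A *decomposition* of a convex set is a description of it in the form

$$\{x \mid \exists u:\ (x,u)\in\Lambda,\ A_j(x,u)\in C_j,\ j=1,\dots,J\},$$

where $\Lambda$ is an affine subspace and the $A_j$ are affine maps with real coefficients. Each $C_j$ is of one of two kinds. A *matrix block* is a positive semidefinite cone, and its cost is the order of its matrices. An *ordinary block* is any convex semialgebraic subset of $\mathbb R^r$ with $r\le D$, and its cost is one. The *size* is the total cost, and $D$ is the *width*. A decomposition without ordinary blocks is *semidefinite*.

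**Theorem 1** *There is a $\delta>0$ with the following property. For every sufficiently large multiple $n$ of $16$, there is a system of $n$ inequalities of the form*

$$x_i\,t_a t_{a'}\ \ge\ y\,t_c t_{c'}$$

*whose solution set $G$ in $\mathbb R^n_+\times[L,U]\times(0,\infty)^{n/4}$, for any $0<L<U$, satisfies:*

1. *$\operatorname{cl\,conv}(G)$ has an extended formulation with $n$ exponential cones and variable bounds. It also has a second-order cone formulation of size $2^{O(n)}$.*
2. *Every decomposition of $\operatorname{cl\,conv}(G)$ of width at most $\delta n$ has size at least $2^{\delta n}$.*

*Proof* The system is constructed in Section 3. The first statement follows from Proposition 1 and the two descriptions given after its proof. The second is part of Theorem 3. □

## 1 Convex Hull of Monomial Systems: Motivation

Write $T=(0,\infty)^d$ and $t^\alpha=\prod_v t_v^{\alpha_v}$. Fix nonzero vectors $\alpha_1,\dots,\alpha_n\in\mathbb Z^d$, each with coordinate sum zero. We assume throughout that the polytope

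$$W=\Big\{w\in\mathbb R^n_+ \;\Big|\; \sum_i w_i=1,\ \sum_i w_i\alpha_i=0\Big\}$$

contains a strictly positive vector. For $b\ge1$ and $0<L<U$, define

$$G=\{(x,y,t)\in\mathbb R^n_+\times[L,U]\times T \mid x_i^b\ge y\,t^{\alpha_i},\ i=1,\dots,n\}. \tag{1}$$

Once negative powers are moved to the left, each constraint compares two monomials. The hull of $G$ is governed by the closed convex set

$$K=\{x\in\mathbb R^n_+\mid x^w\ge1 \text{ for all } w\in W\}.$$

**Proposition 1** *Let $\ell$ be the affine function that agrees with $y^{1/b}$ at $L$ and $U$. Then,*

$$K=\{x\mid \exists t\in T:\ x_i\ge t^{\alpha_i},\ i=1,\dots,n\}, \tag{2}$$

$$\operatorname{cl\,conv}(G)=\{(x,y,t)\mid x\in\ell(y)K,\ L\le y\le U,\ t\ge0\}. \tag{3}$$

*Proof* Both sides of (2) consist of positive vectors. Their equality is Farkas' lemma for the system $\alpha_i^T\log t\le\log x_i$. Hence, the projection of $G$ onto $(x,y)$ is $G'=\{(x,y)\mid x\in y^{1/b}K,\ L\le y\le U\}$.

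The set $G''=\{(x,y)\mid x\in\ell(y)K,\ L\le y\le U\}$ is closed and convex, because each $x^w$ is concave. It contains $G'$ because $\ell(y)\le y^{1/b}$. For $x'\in K$, the point $(\ell(y)x',y)$ lies on the segment between $(L^{1/b}x',L)$ and $(U^{1/b}x',U)$. Therefore, $G''=\operatorname{conv}(G')$.

Finally, $G$ is invariant under positive scaling of $t$, and every $t\in T$ occurs in some point of $G$. It follows that $\operatorname{cl\,conv}(G)$ contains $G''\times\{0\}$ and has each $(0,0,t)$, $t\in T$, as a recession direction. This proves (3). □

The passage from $G'$ to $G''$ is the perspective decomposition of Tawarmalani and Richard [20, Theorems 2 and 3]. When $W$ is a single point, $G'$ is the set treated in their Proposition 1, and its hull splits into $O(n)$ three-dimensional power cones.

In general, Proposition 1 yields two descriptions of the hull. The first uses the $n$ exponential cone constraints $x_i\ge\ell(y)\exp(\alpha_i^T\xi/\ell(y))$, with $\xi\in\mathbb R^d$. The second imposes $x^w\ge\ell(y)$ for each vertex $w$ of $W$. There are at most $2^n$ vertices, and each inequality has a second-order cone formulation of size polynomial in the bit length of the exponents [4]. Thus, the short description is transcendental and the algebraic one is long.

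Does the hull always decompose into few algebraic pieces, as it does for one inequality? Our definition permits any auxiliary variables, and an ordinary block may be the exact convex hull of any semialgebraic set in $D$ variables. Fixing $y=U$, projecting and rescaling turns a decomposition of (3) into one of $K$ with the same size and width. So, for lower bounds, it suffices to study $K$.

The valid linear inequalities of $K$ form an AM/GM cone in the sense of Chandrasekaran and Shah [8], who described such cones with relative entropy. Their power cone descriptions are studied in [14]. Second-order cone representability is due to Averkov [1], with explicit constructions in [13, 15] that proceed circuit by circuit. We know of no published superpolynomial lower bound on the size of their semidefinite formulations. The bounds of Lee, Raghavendra and Steurer [12] concern polytopes of NP-hard problems, whereas linear optimization over $K$ is a geometric program of linear size.

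Counting the vertices of $W$ does not settle the question.

*Example 1* Suppose each inequality has a single $t$-variable on either side. Then, $K$ is given by $x_{uv}\ge t_v/t_u$ for the arcs $(u,v)$ of a digraph on $d$ nodes. The vertices of $W$ are the uniform weights on simple directed cycles, of which there may be exponentially many. Introduce $z^k_{uv}\ge0$ for all nodes $u,v$ and $1\le k\le d$. Impose $z^1_{uv}\le x_{uv}$ on arcs, $z^k_{uu}=1$, and

$$z^k_{uv}\le (z^{k-1}_{ur})^{\frac{k-1}{k}}(z^1_{rv})^{\frac1k}\qquad\text{for all } u,r,v \text{ and } k\ge2 .$$

If $x\in K$, then $z^k_{uv}=(t_v/t_u)^{1/k}$ is feasible. Conversely, chaining the constraints around a cycle shows that the product of $x$ over the cycle is at least one. This recursion, modeled on Karp's [11], is a decomposition of width three and size $O(d^4)$. □

Theorem 1 shows that two $t$-variables on either side already change the answer.

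## 2 Monomial Decomposition

The set $K$ is invariant under the scalings $x_i\mapsto s^{\alpha_i}x_i$, $s\in T$, although a decomposition need not be. We send $s$ along a generic curve and show that, in the limit, each block can use only a few monomials.

Fix $\gamma\in\mathbb R^d$ with entries linearly independent over $\mathbb Q$. Let $s(\tau)=(\tau^{\gamma_1},\dots,\tau^{\gamma_d})$, and let $\circ$ denote the entrywise product. A *signomial* is a finite linear combination of functions $t^e$ on $T$. The standard facts that we use about semialgebraic sets are in [5, Chapter 2].

**Lemma 1** *Let $V$ be a finite-dimensional space of semialgebraic functions on $T$. There is a set $E\subseteq\mathbb Q^d$, with $|E|\le\dim V$, that has the following property. Suppose $\tau_\nu\to\infty$, $h_\nu\in V$, and the sequence $h_\nu(s(\tau_\nu)\circ t)$ is bounded for each $t\in T$. Then, a subsequence converges pointwise to a signomial with exponents in $E$.*

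*Proof* Call $Y\subseteq T$ *large* if, for each $t\in T$, we have $s(\tau)\circ t\in Y$ for all sufficiently large $\tau$. Finite intersections of large sets are large. A nonzero polynomial has a unique term $ct^e$ that maximizes $\gamma^Te$, and its sign at $s(\tau)\circ t$ is eventually that of $c$, regardless of $t$. Hence, every semialgebraic set is large or has a large complement. In particular, if finitely many semialgebraic sets cover a large set, one of them is large.

Call a semialgebraic function $h$ *null* if $\{h=0\}$ is large. We claim that, if $h$ is not null, there are $c\ne0$ and an *exponent* $e\in\mathbb Q^d$ such that

$$\tau^{-\gamma^Te}\,h(s(\tau)\circ t)\to c\,t^e\qquad\text{for all } t\in T. \tag{4}$$

Indeed, $h$ satisfies a nontrivial polynomial identity $\sum c_{a,j}\,t^a h(t)^j=0$, say with $q$ terms. Wherever $h\neq0$, the largest term in absolute value is at most $q$ times the second largest. So, on a large set, two fixed terms $(a,j)\ne(a',j')$ are nonzero and within a factor $q$ of each other. We must have $j\ne j'$, since otherwise their ratio along $s(\tau)$ would be a constant times a nonzero power of $\tau$.

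Let $e=(a'-a)/(j-j')$ and $g=h/t^e$. Then, $g$ is semialgebraic, and $|g|$ lies between two positive constants on a large set. Let $c$ be the supremum of those $r$ for which $\{g\ge r\}$ is large. The set $\{|g-c|<\theta\}$ is large for every $\theta>0$. This gives $c\ne0$ and (4).

By (4), functions with distinct exponents are linearly independent. Therefore, the set $E$ of exponents of the non-null members of $V$ has at most $\dim V$ elements. For each $e\in E$, choose $h_e\in V$ satisfying (4) with $c=1$. If $h\in V$ satisfies (4), then $h-ch_e$ is null or has an exponent $e'$ with $\gamma^Te'<\gamma^Te$. Hence, the $h_e$ span $V$ modulo its subspace of null functions.

That subspace has a finite basis. So, there are numbers $c_{\nu,e}$ such that, for each $t$ and all sufficiently large $\nu$,

$$h_\nu(s(\tau_\nu)\circ t)=\sum_{e\in E}c_{\nu,e}\;\tau_\nu^{-\gamma^Te}h_e(s(\tau_\nu)\circ t).$$

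Choose $|E|$ points $t$ at which the vectors $(t^e)_{e\in E}$ are linearly independent. Evaluating at these points gives linear systems for $(c_{\nu,e})_e$ whose matrices converge to an invertible matrix and whose right-hand sides are bounded. Thus, the $c_{\nu,e}$ are bounded, and any subsequence along which they converge has the required property. □

The next lemma is the duality step behind cone factorizations [9].

**Lemma 2** *Consider a decomposition of a nonempty set $K'$, and let $Z$ be its set of feasible pairs $(x,u)$. If an affine function $\phi$ is nonnegative on $K'$, then*

$$\phi(x)=\beta+\sum_j\psi_j(A_j(x,u))\qquad\text{for all }(x,u)\in Z,$$

*where $\beta\ge0$ and each $\psi_j$ is affine and nonnegative on $A_j(Z)$. For a matrix block, we may take $\psi_j=\langle B_j,\cdot\rangle$ with $B_j\succeq0$.*

*Proof* Replace each ordinary block by $A_j(Z)$, and each matrix block by its smallest face containing $A_j(Z)$. This does not change $Z$, and each $A_j$ now maps the relative interior of $Z$ into that of $C_j$. Therefore, the dual of $\inf_Z\phi$ has no gap and is attained [18, Theorems 16.3 and 16.4]. That is, there are $B_j$ such that $\phi-\sum_j\langle B_j,A_j\rangle$ equals a constant $\beta_0$ on $\Lambda$, and

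$$\beta:=\beta_0+\sum_j\inf_{C_j}\langle B_j,\cdot\rangle\ge0 .$$

Set $\psi_j=\langle B_j,\cdot\rangle-\inf_{C_j}\langle B_j,\cdot\rangle$. For a matrix block, the infimum is zero. Moreover, a linear functional that is nonnegative on a face of the semidefinite cone agrees on that face with one given by a positive semidefinite matrix. □

For $w\in W$, let $S_w=\{\alpha_i\mid w_i>0\}$. The following result applies to $K$ and to every relaxation of it with a finite multiplicative gap.

**Theorem 2** *Suppose $K\subseteq K'\subseteq\varepsilon K$ for some $\varepsilon>0$, and $K'$ has a decomposition of size $N$ and width $D$. Then, there is a family $\mathcal P$ of at most $N2^{D+1}+N^4$ finite subsets of $\mathbb Q^d$ with the following property. For every $w\in W$, there is a finite set $M_w$ such that:*

1. *$0\in M_w\subseteq\operatorname{conv}(S_w)$;*
2. *each $m\in M_w\setminus S_w$ lies in $\operatorname{conv}(P)$ for some $P\in\mathcal P$ with $P\subseteq M_w\setminus\{m\}$.*

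*If the decomposition is semidefinite, then all the $M_w$ lie in one set $E$ with $|E|\le N^2+1$, and each $m\in M_w\setminus S_w$ is the midpoint of two distinct points of $M_w$.*

*Proof* Let $\chi(t)=(t^{\alpha_1},\dots,t^{\alpha_n})$, which lies in $K'$ by (2). Since $Z$ is semialgebraic, there is a semialgebraic map $u$ with $(\chi(t),u(t))\in Z$ for all $t\in T$. Put $X_j(t)=A_j(\chi(t),u(t))$.

For an ordinary block, let $V_j$ be spanned by $1$ and the entries of $X_j$. For a matrix block, let $V_j$ be spanned by the entries of the semialgebraic map $X_j^{1/2}$. Let $E_j$ be the set that Lemma 1 assigns to $V_j$. We define $\mathcal P$ to consist of all subsets of $E_j$ for the ordinary blocks, and all pairs $\{2e,2e'\}$ with $e,e'\in E_j$ for the matrix blocks. This family obeys the stated bound and does not depend on $w$.

Fix $w\in W$. For $x\in K'$, the arithmetic-geometric mean inequality and $\sum_iw_i\alpha_i=0$ give

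$$\sum_i w_i\,s(\tau)^{-\alpha_i}x_i\ \ge\ x^w\ \ge\ \varepsilon .$$

Apply Lemma 2 to this linear inequality, and evaluate at $x=\chi(s(\tau)\circ t)$. We obtain

$$R(t):=\sum_i w_it^{\alpha_i}-\varepsilon=\beta_\tau+\sum_j\psi_{j,\tau}\big(X_j(s(\tau)\circ t)\big).$$

The left side does not depend on $\tau$, and every term on the right lies in $[0,R(t)]$. For an ordinary block, $\psi_{j,\tau}(X_j)$ belongs to $V_j$. For a matrix block of order $r$, it equals $\|B_{j,\tau}^{1/2}X_j^{1/2}\|_F^2$. This is a sum of $r^2$ squares of members of $V_j$, each of which has absolute value at most $\sqrt{R(t)}$ at $s(\tau)\circ t$. Let $\tau\to\infty$ and apply Lemma 1 finitely many times. This yields

$$\sum_i w_it^{\alpha_i}-\varepsilon=\beta+\sum_{j\text{ ordinary}}g_j(t)+\sum_{j\text{ matrix}}\ \sum_l h_{jl}(t)^2, \tag{5}$$

where $\beta\ge0$, the signomials $g_j$ and $h_{jl}$ have exponents in $E_j$, and each $g_j$ is nonnegative on $T$.

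Let $P_j$ be the set of exponents that have a positive coefficient in $g_j$. Let $M_w$ consist of $0$, the points of all the $P_j$, and the points $2e$ such that $t^e$ occurs in some $h_{jl}$. Expand the squares in (5) without collecting terms, and consider $m\in M_w\setminus S_w$. If $m=0$, the coefficient of $t^m$ on the left is negative. Otherwise, it is zero, while some term on the right contributes positively to it. In both cases, some term on the right contributes negatively to $t^m$.

Suppose this term comes from $g_j$. The vertices of the Newton polytope of a nonnegative signomial have positive coefficients. Hence, $m\in\operatorname{conv}(P_j)\setminus P_j$. Suppose instead that it comes from $h_{jl}^2$. Then, $m=e+e'$ for two distinct exponents of $h_{jl}$, so $m$ is the midpoint of $2e,2e'\in M_w$.

This proves the second property. It forces every extreme point of $\operatorname{conv}(M_w)$ into $S_w$, which proves the first. In the semidefinite case, take $E=\{0\}\cup\bigcup_j2E_j$. □

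The comparison of coefficients in (5) is Reznick's argument for mediated sets [17]. Sums of squares of semialgebraic functions were used by Scheiderer [19] to rule out semidefinite representations. Closest to our limiting argument is the work of Bodirsky, Kummer and Thom [6]. They use generalized power series to derive sums of squares with fractional exponents from a semidefinite representation, again in order to prove that none exists. Theorem 2 keeps count of the exponents, makes them common to all $w$, and admits ordinary blocks.

One consequence is that, for $K$, neither large matrices nor a finite gap can save more than a polynomial in size.

**Corollary 1** *Suppose $K\subseteq K'\subseteq\varepsilon K$ for some $\varepsilon>0$, and $K'$ has a semidefinite decomposition of size $N$. Then, $K$ has an exact formulation with $O(N^4)$ three-dimensional second-order cones and $O(N^2+n)$ linear constraints.*

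*Proof* Take $E$ from Theorem 2 and introduce $z_e\ge0$ for $e\in E$. Impose $x\ge0$, $z_0\ge1$, and $z_{\alpha_i}\le x_i$ whenever $\alpha_i\in E$. Also impose $z_e^2\le z_{e'}z_{e''}$ whenever $2e=e'+e''$. By (2), each $x\in K$ is feasible with $z_e=t^e$.

Conversely, let $(x,z)$ be feasible. Adding the same positive number to all coordinates preserves feasibility, and $K$ is closed. So, we may assume that all coordinates are positive. Let $w$ be a vertex of $W$. The $\alpha_i$ with $w_i>0$ are affinely independent, so some affine function $\psi$ satisfies $\psi(\alpha_i)=\log x_i$ for these $i$.

Among the maximizers of $\log z_m-\psi(m)$ over $M_w$, take an extreme one. If it were the midpoint of two distinct points of $M_w$, both would be maximizers. Hence, it lies in $S_w$, and the maximum is nonpositive. Therefore, $0\le\log z_0\le\psi(0)=\log x^w$. □

**Corollary 2** *Under the assumptions of Corollary 1, a monotone Boolean circuit of size $O(N^6+n)$ decides, given $I\subseteq\{1,\dots,n\}$, whether $0\in\operatorname{conv}\{\alpha_i\mid i\in I\}$.*

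*Proof* Start with $E$. In each round, retain a point if it equals some $\alpha_i$ with $i\in I$, or is the midpoint of two distinct points retained in the previous round. The process is stable after $|E|$ rounds. Each round takes $O(|E|^2)$ monotone gates, in addition to $O(n)$ gates used once to read $I$.

If $0\in\operatorname{conv}\{\alpha_i\mid i\in I\}$, some $w\in W$ is supported in $I$, and all of $M_w$ survives. Conversely, every extreme point of the surviving set is an $\alpha_i$ with $i\in I$. So, it suffices to test whether $0$ survives. □

## 3 Application to Cubic Monomial Inequalities

By a theorem of Bollobás [7], there is an $\eta>0$ such that, for every sufficiently large $k$, some simple $4$-regular graph $H$ on $k$ vertices has the following property: at least $\eta|Y|$ edges leave each vertex set $Y$ with $|Y|\le k/2$. In particular, $H$ is connected. Orient $H$ along an Euler tour, so that two edges enter and two edges leave each vertex.

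Give each edge $g$ two variables, $t_{g,0}$ and $t_{g,1}$. For each vertex $v$ and each assignment $\rho$ of bits to its four edges, impose

$$x_{v,\rho}\prod_{g\text{ enters }v}t_{g,\rho_g}\ \ge\ y\prod_{g\text{ leaves }v}t_{g,\rho_g}. \tag{6}$$

This is (1) with $b=1$, $n=16k$ and $d=4k$.

An assignment $\sigma$ of bits to all edges selects one inequality at each vertex $v$, with exponent vector $\alpha^\sigma_v$. For $c\in\mathbb R^k$, the vector $\sum_vc_v\alpha_v^\sigma$ has the entry

$$c_{\operatorname{tail}(g)}-c_{\operatorname{head}(g)} \tag{7}$$

in coordinate $(g,\sigma_g)$, and zero in coordinate $(g,1-\sigma_g)$. In particular, the vector $w^\sigma$ that gives weight $1/k$ to each selected inequality belongs to $W$. The average of the $w^\sigma$ is strictly positive, as required in Section 1.

For $P\subseteq\mathbb R^d$, let $\operatorname{supp}(P)$ be the set of coordinates that are nonzero in some point of $P$. We will show that each $\sigma$ requires a member of $\mathcal P$ with large support, and that such a member serves few $\sigma$. Both steps adapt ideas from proof complexity: lower bounds on width and degree from expansion [3, 10], and the duplication of variables to turn width into size [2].

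**Proposition 2** *For the system (6), let $\mathcal P$ and $M=M_{w^\sigma}$ be as in Theorem 2. Then, some $P\in\mathcal P$ satisfies $P\subseteq M$ and $|\operatorname{supp}(P)|\ge\eta k/2$.*

*Proof* Since $H$ is connected, (7) shows that the $\alpha^\sigma_v$ are affinely independent. Let $c(m)\in\mathbb R^k$ be the barycentric coordinates of $m\in M$.

Suppose the statement fails. Consider $m\in M\setminus S_{w^\sigma}$, and write it as a convex combination $m=\sum_{p\in P}\lambda_pp$, where $P\in\mathcal P$ and $P\subseteq M\setminus\{m\}$. Delete from $H$ every edge $g$ with $(g,\sigma_g)\in\operatorname{supp}(P)$. If all remaining components had at most $k/2$ vertices, summing the expansion bound over them would show that at least $\eta k/2$ edges were deleted. So, one component contains more than half of the vertices. By (7), each $c(p)$ with $p\in P$ is constant on this component, and hence so is $c(m)$.

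It follows that, for every $m\in M$, there is a value $\mu(m)$, necessarily unique, that $c(m)$ takes on more than half of the vertices. For $m\in S_{w^\sigma}$, the vector $c(m)$ is a unit vector and $\mu(m)=0$. For any other $m$, evaluating at a vertex of the large component gives

$$\mu(m)=\sum_{p\in P}\lambda_p\,\mu(p). \tag{8}$$

Now, let $m$ be extreme among the maximizers of $\mu$ over $M$. Since $\mu(0)=1/k>0$, we have $m\notin S_{w^\sigma}$. By (8), $m$ is then a convex combination of other maximizers, a contradiction. □

**Theorem 3** *Let $K$ correspond to the system (6). Suppose $K\subseteq K'\subseteq\varepsilon K$ for some $\varepsilon>0$, which may depend on $n$. If $K'$ has a decomposition of size $N$ and width $D$, then*

$$N2^{D+1}+N^4\ \ge\ 2^{\eta n/32}. \tag{9}$$

*The same bound holds for every decomposition of $\operatorname{cl\,conv}(G)$. In particular, with $\delta=\eta/200$ and $n$ sufficiently large, $D\le\delta n$ implies $N\ge2^{\delta n}$.*

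*Proof* For each $\sigma$, Proposition 2 supplies a set $P\in\mathcal P$ with $|\operatorname{supp}(P)|\ge\eta k/2$. Since $P\subseteq\operatorname{conv}(S_{w^\sigma})$, its support consists of coordinates of the form $(g,\sigma_g)$. Thus, $P$ determines at least $\eta k/2$ bits of $\sigma$, and it can serve at most a fraction $2^{-\eta k/2}$ of all assignments. Therefore, $|\mathcal P|\ge2^{\eta k/2}=2^{\eta n/32}$, and (9) follows from Theorem 2.

As noted in Section 1, a decomposition of $\operatorname{cl\,conv}(G)$ gives one of $K$ with the same size and width. Finally, if $D\le\delta n$ and $N<2^{\delta n}$, the left side of (9) is less than $2^{2\delta n+1}+2^{4\delta n}$. This is smaller than the right side for large $n$. □

The bound transfers to the cones of AM/GM certificates discussed in Section 1.

**Corollary 3** *For the exponents of (6), which lie in $\{0,\pm1\}^d$, every semidefinite decomposition of the cone*

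$$\mathcal N=\Big\{(c_0,c)\;\Big|\; c_0+\sum_ic_it^{\alpha_i}\ge0\text{ for all }t\in T\Big\}$$

*has size $2^{\Omega(n)}$.*

*Proof* The $\alpha_i$ are distinct and have equal norm, so each is a vertex of $\operatorname{conv}\{0,\alpha_1,\dots,\alpha_n\}$. Hence, $c\ge0$ on $\mathcal N$. By (2), $x\in K$ if and only if $c_0+c^Tx\ge0$ on $\mathcal N$.

Take a semidefinite decomposition of $\mathcal N$ of size $N$. Pass to the smallest faces as in Lemma 2, and restrict $\Lambda$ so that each $A_j$ maps into the span of its face. Then, $x\in K$ if and only if $c_0+c^Tx=\beta+\sum_j\langle B_j,A_j\rangle$ holds identically on $\Lambda$ for some $\beta\ge0$ and $B_j\succeq0$. This identity is a system of linear equations in $(x,\beta,B)$. So, $K$ has a semidefinite decomposition of size at most $N+1$, and Theorem 3 applies. □

A superpolynomial bound also holds for a more familiar system.

*Example 2* For $1\le i,j\le k$, with $k\ge2$, let $\alpha_{ij}=k(e_i+e_{k+j})-\mathbf 1\in\mathbb Z^{2k}$, where the $e_i$ are unit vectors. Then, $kW$ is the Birkhoff polytope, and $K$ consists of the nonnegative $k\times k$ matrices whose product along every permutation is at least one. The function in Corollary 2 tests whether a bipartite graph has a perfect matching. Razborov [16] proved that monotone circuits for this function have size $k^{\Omega(\log k)}$. Therefore, so does every semidefinite decomposition of $K$. □

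Two restrictions are used in these proofs. The blocks must be semialgebraic, which admits power cones with any rational exponents but not those with irrational ones. Also, $t$ must range over all of $T$. We leave open the size of exact decompositions of the intersection of $K$ with a bounded box.
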